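\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\vrad}{\mathrm{vrad}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\sev}{\mathrm{sev}}
\newcommand{\msev}{\mathrm{msev}}
\newcommand{\dsev}{\mathrm{dsev}}
\newcommand{\psev}{\mathrm{psev}}

\title{Iterated belief revision: from abilities to distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ability of a belief revision mechanism states that certain doxastic states can be turned into certain others. Liberatore classified ten mechanisms by nine abilities and raised the question of how many revisions the changes take. This article determines the least number for every pair of states. States are connected preorders over the $N=2^n$ models of $n\geq2$ variables, and every consistent formula is allowed as a revision. For nine mechanisms the number is given by an explicit formula or recurrence. For the tenth, moderate severe revision, a formula gives it within four and an algorithm gives it exactly in time $N^{O(\log N)}$; time $N^{o(\log N)}$ is impossible unless the exponential time hypothesis fails. For $n\geq4$, the four mechanisms that reach every non-flat state need exactly $N-1$ (very radical), $N$ (deep severe), $N+1$ (severe) and $n+1$ (moderate severe) revisions in the worst case. If the ten may be mixed, every state is reachable from every other and the worst case is exactly $n$.
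\end{abstract}

\section{Introduction}

Postulates say how a revision has to behave~\cite{agm,dp}. Abilities say where sequences of revisions can lead~\cite{abilities}. A mechanism is plastic, for example, if it leads from every doxastic state to every state other than total ignorance. Neither says how long this takes.

A commuter ranks four situations. The most believed is that her train is on time and has free seats. Next come on time and crowded, late and crowded, and late with free seats. After a month of travel she ranks the last two the other way around. Nothing else has changed.

Very radical revision and severe revision are both plastic, so both account for this change. The first needs one revision. The second needs five, however they are chosen. With ten variables instead of two, the same exchange still takes one very radical revision, but $1025$ severe revisions. An application that receives a few dozen pieces of information never sees the plasticity of the second mechanism at work on this change.

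Liberatore~\cite{abilities} established which of nine abilities each of ten mechanisms has. He observed that his sequences may be long even when the change is small, asked whether erasing the old beliefs first is easier than altering them gradually, and proposed the number of revisions as a further criterion. This article finds that number, the \emph{distance}, for all ten mechanisms and all pairs of connected preorders over a finite alphabet. Each ability is a statement about which distances are finite. The classification is therefore a consequence, and so is the status of any other ability defined by reachability.

Some facts on length were known. Natural revision adds at most one class at a time, while $n$ lexicographic revisions may create $2^n$~\cite{representing}. Whether a revision can be deleted from a given sequence has also been studied~\cite{redundancy,forgetting}; here the whole sequence is free. On orders without ties, natural revision is the move-to-front operation and lexicographic revision is an inverse riffle shuffle. The formulae for these two are simple extensions of familiar facts, in the second case the count of rising sequences~\cite{bd}. The sequences given for natural, very radical and severe revision and for two-class targets adapt those of~\cite{abilities}. Most of the new work concerns restrained, severe, deep severe and moderate severe revision.

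Section~\ref{s-revision} recalls the mechanisms. Section~\ref{s-distances} defines distances and the quantities that express them. Section~\ref{s-results} states the results and Section~\ref{s-conclusions} discusses them. The proofs are in the appendices, one for each mechanism.

\section{Belief revision}
\label{s-revision}

The setting is that of~\cite{abilities}. The alphabet has $n\geq2$ variables, and $W$ is the set of its $N=2^n$ models. Formulae are identified with their sets of models, so that $\neg A=W\setminus A$. Logarithms are in base two.

A doxastic state, or \emph{order}, is a sequence $C=[C(0),\ldots,C(\omega)]$ of nonempty classes that partition $W$, from the most to the least believed. The index $\omega$ always denotes the last class of the order at hand. An order is \emph{flat} if it has one class and \emph{linear} if it has $N$. The union $C(0)\cup\cdots\cup C(i)$ is written $C(0..i)$. The restriction $C|X$ is the sequence $C(0)\cap X,\ldots,C(\omega)\cap X$. Empty classes are always dropped, and classes with an index out of range are empty. Two orders \emph{agree on} $X$ if their restrictions to $X$ coincide.

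A revision is a nonempty set $A$. Let $C(i)$ and $C(j)$ be the first and the last class that meet $A$, and let $M=\min(A)=A\cap C(i)$. The mechanisms are the following~\cite{spohn,nayak,boutilier,bm,rott,mixed,abilities}.

\begin{description}
\item[Natural:] $C\nat(A)=[M,\ C|\neg M]$.
\item[Lexicographic:] $C\lex(A)=[C|A,\ C|\neg A]$.
\item[Restrained:] $C\res(A)$ is $C\nat(A)$ with each class $C(h)$, $h>i$, replaced by the two classes $C(h)\cap A,\ C(h)\setminus A$.
\item[Very radical:] $C\vrad(A)=[C|A,\ \neg A]$.
\item[Full meet:] $C\full(A)=[M,\ \neg M]$.
\item[Radical:] $C\rad(A)=[C|B,\ \neg B]$, where $B=A$ if $C$ is flat and $B=A\setminus C(\omega)$ otherwise.
\item[Severe:] $C\sev(A)=[M,\ C(0..i)\setminus M,\ C(i+1),\ldots,C(\omega)]$.
\item[Plain severe:] $C\psev(A)=[M,\ C(0..i+1)\setminus M,\ C(i+2),\ldots,C(\omega)]$.
\item[Deep severe:] $C\dsev(A)=[C|A,\ C(0..j)\setminus A,\ C(j+1),\ldots,C(\omega)]$.
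\item[Moderate severe:] $C\msev(A)=[C|A,\ C(0..i)\setminus A,\ C(i+1)\setminus A,\ldots,C(\omega)\setminus A]$.
\end{description}

\section{Distances}
\label{s-distances}

\begin{definition}
The \emph{distance} $d_\rev(C,G)$ is the least $t\geq0$ such that $C\rev(A_1)\cdots\rev(A_t)=G$ for some revisions $A_1,\ldots,A_t$. It is $\infty$ if no such sequence exists. The \emph{diameter} of $\rev$ is its largest finite distance.
\end{definition}

The distance counts revisions, regardless of the size of their formulae. It is not symmetric.

Throughout the article, $C$ is the initial order and has $m$ classes, while $G$ is the target and has $k$. The \emph{rank} of a model is the index of its class in $C$. A class of $G$ is \emph{uniform} if all its models have the same rank. Different mechanisms are sensitive to different features of $G$.

\begin{description}
\item[refinement:] whether some models have to be equated.

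\begin{definition}
The order $G$ \emph{refines} $C$ if all its classes are uniform. The order of these classes is irrelevant.
\end{definition}

\item[blocks:] the pieces of the target that are already in the right order.

\begin{definition}
A \emph{block} is a sequence of consecutive classes of $G$ in which each class but the first is uniform and has greater rank than all models of the class before it. The number of maximal blocks is $r(C,G)$.
\end{definition}

The condition involves adjacent classes only. Hence the maximal blocks partition $G$, and no partition into blocks is smaller.

\item[records:] the classes that may stay where they are when models can only lose credibility.

\begin{definition}
A \emph{record} is a uniform class of $G$ whose rank exceeds that of all models in the earlier classes of $G$. A \emph{gap} is a maximal nonempty sequence of consecutive classes that are not records. Its \emph{ceiling} is the rank of the record that follows it, or $m$ if none does. A gap of ceiling $q$ is \emph{locked} if its first class contains $C(q-1)$. A \emph{cluster} is a maximal sequence of locked gaps, each separated from the next by a single record.
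\end{definition}
\end{description}

\section{Results}
\label{s-results}

\subsection{General results}

Radical revision reaches the flat order in one step. The other nine mechanisms never reach it from a different order (Lemma~\ref{l-flat}). The results on the individual mechanisms therefore assume that $G$ is not flat and differs from $C$.

A counting argument limits every mechanism, listed here or not, whose outcome depends only on the order and on the models of the revision. From each order, some non-flat order is not reached in fewer than $n$ revisions (Theorem~\ref{t-counting}). If the ten mechanisms may be mixed, $n$ revisions turn every order into every other, and this is optimal (Theorem~\ref{t-mixed}).

\subsection{The distances of the revisions}

\begin{theorem}
\label{t-main}
Let $G\neq C$ be non-flat. The distances are as follows.
\begin{enumerate}
\item Natural, lexicographic and restrained revision reach $G$ exactly when it refines $C$. In this case $d_\nat$ is the least number of initial classes of $G$ outside which the orders agree, $d_\lex=\lceil\log r(C,G)\rceil$, and $d_\res$ is given by the recurrence in Theorem~\ref{t-res}.
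\item The distance $d_\vrad$ is the least number of final classes of $G$ outside which the orders agree.
\item Delete the longest common final sequence of classes from $C$ and $G$. Let $U$ be the set of remaining models, $P$ and $Q$ the last remaining classes of $C$ and $G$, and $h$ the number of remaining classes of $G$. If $h=1$ then $d_\sev=2$. Otherwise
\[
d_\sev=\begin{cases}
h-1&\text{if }P\cup Q=U,\\
h&\text{if }P\cup Q\neq U\text{ and }P\cap Q\neq\emptyset,\\
h+1&\text{if }P\cup Q\neq U\text{ and }P\cap Q=\emptyset.
\end{cases}
\]
\item The distance $d_\dsev$ is the number of classes of $G$ that are not records, plus $\lceil g/2\rceil$ for each cluster of $g$ gaps.
\item The distances $d_\rad$ and $d_\full$ are $1$, $2$ or $\infty$, and $d_\psev$ is $1$, $2$, $3$, $4$ or $\infty$, by the conditions in Theorems~\ref{t-rad}, \ref{t-full} and~\ref{t-psev}.
\item The distance $d_\msev$ lies between $\lceil\log r(C,G)\rceil$ and $\lceil\log r(C,G)\rceil+4$. When the orders are given as lists of models, it can be computed in time $N^{O(\log N)}$. It cannot be computed in time $N^{o(\log N)}$ unless the exponential time hypothesis fails.
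\end{enumerate}
For $n\geq4$ the diameters are:
\[
\begin{array}{ccc|cccc|ccc}
\nat&\res&\lex&\vrad&\dsev&\sev&\msev&\rad&\full&\psev\\\hline
N-1&N-1&n&N-1&N&N+1&n+1&2&2&4
\end{array}
\]
\end{theorem}

The theorem collects the results of Appendices~\ref{a-nat}--\ref{a-psev}. The expressions in the first five items can all be evaluated in time polynomial in $N$. Under the stated hypothesis, the last item rules out any such expression for the exact value of $d_\msev$.

The three groups in the table are the three kinds of mechanisms found in~\cite{abilities}. Within each of the first two, all mechanisms reach the same states, so no ability can tell them apart. Distances do, by an exponential factor.

\section{Conclusions}
\label{s-conclusions}

Whether forgetting first is easier than changing gradually depends on the mechanism. For severe revision it is often unavoidable. If the least believed class has to change, every sequence passes through an order of only two classes (Theorem~\ref{t-sev}). Very radical and deep severe revision have almost the same diameter, but they can use the old beliefs: each exchanges the last two models of a linear order in one step.

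Moderate severe revision is the only one of the ten that is plastic in a number of steps polynomial in $n$. For $n\geq4$ it is within one revision of the counting bound. It is also the only one whose distance is hard to compute from explicit orders, assuming the exponential time hypothesis.

Some questions remain. One is whether a single mechanism that always makes $\min(A)$ the first class can be plastic in exactly $n$ revisions. Another is the distance between two given orders when mechanisms are mixed; only its worst case is found here. A third is how distances grow when revisions are restricted to short formulae.

\appendix

\section{General results}

\begin{lemma}
\label{l-flat}
If $G$ is flat and $C$ is not, then $d_\rad(C,G)=1$ and the other nine distances are infinite.
\end{lemma}

\begin{proof}
This is known from~\cite{abilities}. Radical revision by $C(\omega)$ gives $[W]$. For the other mechanisms the first class of the result is $\min(A)$, which lies in a class of the previous order. It is $W$ only if that order was flat.
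\end{proof}

\begin{theorem}
\label{t-counting}
Let $\rev$ be any function from orders and nonempty sets of models to orders. For every $C$, some non-flat $G$ has $d_\rev(C,G)\geq n$.
\end{theorem}

\begin{proof}
There are $2^N-1$ revisions, so there are at most $(2^N)^{n-1}=(N/2)^N$ sequences of length less than $n$. The number of orders is $\sum_{j\geq0}j^N/2^{j+1}$~\cite{gross}. Indeed, each order with $k$ classes is induced by $\binom jk$ of the $j^N$ maps from $W$ to $\{1,\ldots,j\}$, and $\sum_j\binom jk2^{-j-1}=1$. The terms $j=N$ and $j=2N$ add up to $(N/2)^N$, and the term $j=2$ is at least $2$. At least two orders are thus missed, and one of them is not flat.
\end{proof}

The next proof uses Theorem~\ref{t-lex}, which does not depend on it.

\begin{theorem}
\label{t-mixed}
Every order $C$ is turned into every order $G$ by at most one radical or very radical revision followed by at most $n-1$ lexicographic revisions. Some pairs require $n$ revisions even if all ten mechanisms may be used.
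\end{theorem}

\begin{proof}
Group the classes of $G$ from first to last. If the next ungrouped class is a singleton and is not the last, pair it with the class after it. Otherwise make it a group alone. All groups but the last have at least two models and $N$ is even, so there are at most $N/2$ groups.

Let $A$ be the union of the singletons that open a pair. If $A\neq\emptyset$, let $D=C\vrad(A)=[C|A,\neg A]$. Otherwise let $D$ be the flat order, obtained by at most one radical revision. In both cases $G$ refines $D$ and every group is a block with respect to $D$. Hence $r(D,G)\leq N/2$ and $d_\lex(D,G)\leq n-1$.

Each of the ten mechanisms at most doubles the number of classes. Going from the flat order to a linear one therefore takes $n$ revisions.
\end{proof}

In all the following statements, $G$ is non-flat and different from $C$.

\section{Natural revision}
\label{a-nat}

Natural, lexicographic and restrained revision never merge classes. They only reach orders that refine $C$.

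\begin{theorem}
\label{t-nat}
If $G$ refines $C$, then $d_\nat(C,G)$ is the least $t$ such that $C$ and $G$ agree outside $G(0..t-1)$. The diameter is $N-1$.
\end{theorem}

\begin{proof}
By induction, the order after $t$ revisions consists of at most $t$ classes followed by a restriction of $C$. This gives the lower bound. Conversely, revise by $G(t-1),\ldots,G(0)$. Each of these sets lies in one class and moves to the front, so the result is $G$. The value is at most $k-1$, and is $N-1$ for the reversal of a linear order.
\end{proof}

\section{Lexicographic revision}

Given $A_1,\ldots,A_t$, the \emph{label} of a model $I$ is the sum of $2^{s-1}$ over all $s$ with $I\notin A_s$. Conversely, an assignment of labels in $\{0,\ldots,2^t-1\}$ determines the sets $A_s$. They are nonempty if some model has label zero.

\begin{theorem}
\label{t-lex}
If $G$ refines $C$, then $d_\lex(C,G)=\lceil\log r(C,G)\rceil$. The diameter is $n$.
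\end{theorem}

\begin{proof}
By induction, $t$ revisions sort the models by label and then by rank. The models of each label form a block, so $r(C,G)\leq2^t$. Conversely, label the maximal blocks $0,1,2,\ldots$ in their order. As $G$ refines $C$, the two orders agree on each block, and the result is $G$. Finally $r(C,G)\leq N$, with equality for the reversal of a linear order.
\end{proof}

\section{Restrained revision}

A restrained revision lifts one set to the front and may split all classes behind the place it came from. Lifting and splitting compete, since a set taken from far back leaves little to split. The best schedule is found by running the sequence backwards.

The \emph{word} of an order that refines $C$ is the sequence of the ranks of its classes. A \emph{backward step} on a word takes the first letter and reinserts it anywhere, possibly at the front. Then, in the suffix that starts with that letter, it fuses some disjoint pairs of adjacent equal letters into single letters.

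\begin{lemma}
If $G$ refines $C$, then $d_\res(C,G)$ is the least number of backward steps that turn the word of $G$ into $0,1,\ldots,m-1$.
\end{lemma}

\begin{proof}
A revision whose minimal models are in position $i$ duplicates some letters from position $i$ on, and then moves the letter in position $i$ to the front. A backward step undoes this. Conversely, apply a backward step to the classes of an order $E$ that refines $C$, fusing by union. The resulting order $D$ refines $C$. It satisfies $D\res(A)=E$, where $A$ is the union of $E(0)$ and of the first members of the fused pairs. The only order with word $0,1,\ldots,m-1$ is $C$.
\end{proof}

The \emph{tail} of the word of $G$ is its longest nondecreasing suffix, and the \emph{head} is the rest. Cut the word into \emph{runs}, the maximal segments of equal letters, numbered from $1$. The head consists of the runs $1,\ldots,p$ for some $p\geq0$. Run $i$ has letter $c_i$ and length $\ell_i$.

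An \emph{obstacle} of run $i$ is a letter that occurs in a head run before $i$ and is different from $c_i$ if $i\leq p$, or greater than $c_i$ if $i>p$. Let $x_i$ be the number of distinct obstacles. The \emph{predecessor} of $i$ is the last head run $j<i$ with $c_j=c_i$, if there is one. In that case, $y_i$ is the number of obstacles that occur in no head run between $j$ and $i$.

\begin{theorem}
\label{t-res}
Let $G$ refine $C$. Set $\gamma_0=0$ and, for increasing $i$,
\[
s_i=x_i+\left\lceil\log\left(\ell_i+2^{\gamma_j-1-y_i}\right)\right\rceil,
\qquad
\gamma_i=1+\max(\gamma_{i-1},s_i)\quad\text{if }i\leq p,
\]
where $j$ is the predecessor of $i$ and the power is omitted if there is none. Then $d_\res(C,G)$ is the maximum of $\gamma_p$ and of the numbers $s_i$ with $i>p$. The diameter is $N-1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} At step $\gamma_h$, for $h=1,\ldots,p$, move the first letter to the beginning of the next run with the same letter. If there is no such run, insert it at its sorted place in the tail. At every other step leave the first letter at the front. Always fuse as much as possible, so that each run in the affected suffix is halved, rounding up.

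Assume inductively that each head run $h<i$ is a single letter at the front when step $\gamma_h$ begins. Run $i$ is halved at every step, except at the steps $\gamma_h$ where $h$ is the last head run before $i$ of one of its obstacles. There are $x_i$ such steps. If the predecessor $j$ exists, $y_i$ of them precede $\gamma_j$. The run is then halved $\gamma_j-1-y_i$ times before gaining one letter at step $\gamma_j$. Once all earlier head runs have been moved, its length after $u$ steps is therefore
\[
\left\lceil(\ell_i+2^{\gamma_j-1-y_i})/2^{u-x_i}\right\rceil,
\]
again without the first power if there is no predecessor. This is $1$ when $u\geq s_i$. For a head run, $u=\gamma_i-1$ continues the induction. After the stated number of steps the head is gone and the tail is sorted with runs of length one.

\emph{Lower bound.} Consider any $t$ backward steps that reach $0,\ldots,m-1$. Mark the last letter of each head run; marks survive fusion. A letter remains before a later, different letter as long as it is not taken. The marked letter of run $p$ precedes a smaller letter, so it is eventually taken. The marked letter of run $h-1$ is taken before that of run $h$. If $\tau_h$ is the first step that takes the marked letter of run $h$, then $\tau_1<\cdots<\tau_p\leq t$.

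Fix a run $i$. Let $T=\tau_i-1$ if $i\leq p$, and $T=t$ otherwise. It suffices to prove $T\geq s_i$ under the assumption that $\tau_h\geq\gamma_h$ for all head runs $h<i$. Induction then gives $\tau_h\geq\gamma_h$ for all head runs, and the bound follows.

Paint the letters of run $i$; paint also survives fusion. If the predecessor $j$ exists, paint its marked letter at the beginning of step $\tau_j$. This adds one painted letter, because until then a letter of run $j+1$ separates it from the painted ones. If $i\leq p$, a letter loses its paint when it is reinserted behind the marked letter of run $i$. After $T$ steps exactly one letter is painted.

Each of these steps leaves at least half of the painted letters. This is clear for fusions. A step that removes paint fuses no painted letters, and the marked letter of run $i$ keeps its paint.

For each obstacle $c$, call \emph{idle} the last of the first $T$ steps that takes a letter $c$. It exists, and it is not earlier than $\tau_h$ for any head run $h<i$ with letter $c$. An idle step reinserts its letter behind all painted letters. For $i\leq p$, the letter would otherwise have to be taken again before $\tau_i$. For $i>p$, it would otherwise precede the smaller letter $c_i$ in the final word. Idle steps thus do not change the number of painted letters.

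There are $a=T-x_i$ other steps. Without a predecessor, $1\geq\ell_i2^{-a}$. With a predecessor $j$, let $b$ be the number of non-idle steps before $\tau_j$. At most $y_i$ idle steps precede $\tau_j$, so $b\geq\gamma_j-1-y_i$. Counting painted letters gives
\[
1\geq(\ell_i2^{-b}+1)\,2^{-(a-b)},\qquad\text{that is,}\qquad 2^a\geq\ell_i+2^b.
\]
In both cases $T\geq s_i$.

\emph{Diameter.} Restrained and natural revision coincide on the sequence used in Theorem~\ref{t-nat}, so $d_\res\leq d_\nat$. They also coincide on all revisions of linear orders, where the value $N-1$ is attained.
\end{proof}

\section{Radical revision}

A radical revision either deletes models from the front part of the order or restarts from the flat order.

\begin{theorem}
\label{t-rad}
The distance $d_\rad(C,G)$ is $1$ if $C$ is flat and $k=2$, or if $C(\omega)\subseteq G(\omega)$ and the orders agree outside $G(\omega)$. Otherwise it is $2$ if $k=2$, and $\infty$ if $k>2$. The diameter is $2$.
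\end{theorem}

\begin{proof}
One revision turns the flat order into exactly the orders with at most two classes. It turns a non-flat $C$ into exactly the orders $[C|B,\neg B]$ with $B\cap C(\omega)=\emptyset$, including the flat one. This settles distance one and the case $k=2$. Exchanging the classes of a two-class order takes two steps.

After visiting the flat order, a sequence never produces more than two classes. A sequence that avoids it only shrinks $B$, so its result is also obtained in one step. This settles $k>2$.
\end{proof}

\section{Very radical revision}

Very radical revision builds the end of the target, where natural revision builds its beginning.

\begin{theorem}
Let $p\geq0$ be the largest number such that $C$ and $G$ agree on the union of the first $p$ classes of $G$. Then $d_\vrad(C,G)=k-p$. The diameter is $N-1$.
\end{theorem}

\begin{proof}
By induction, the order after $t$ revisions is a restriction of $C$ followed by at most $t$ classes. Hence $t\geq k-p$. If $p\geq1$, the $k-p$ revisions $G(0..p-1),\ldots,G(0..k-2)$ produce $G$. If $p=0$, a first revision by $\neg G(0)$ makes $G(0)$ a class, and at most $k-1$ more are needed.

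When $p=0$ the class $G(0)$ is not a singleton, so $k-p\leq N-1$ in all cases. Equality holds from the flat order to a linear one.
\end{proof}

\section{Full meet revision}

\begin{theorem}
\label{t-full}
If $k>2$ then $d_\full(C,G)=\infty$. If $k=2$, the distance is $1$ when $G(0)$ is uniform and $2$ otherwise. The diameter is $2$.
\end{theorem}

\begin{proof}
The results of one revision are the orders $[M,\neg M]$ with $M$ a nonempty subset of a class. A revision by a single model of $G(1)$ places $G(0)$ inside a class.
\end{proof}

\section{Severe revision}

The \emph{spheres} of an order $D$ are the sets $D(0..i)$~\cite{grove,rott}. A severe revision with minimal models $M$ drops the spheres disjoint from $M$. It keeps the others, which all contain $M$, and makes $M$ the smallest sphere. New spheres can thus only be built from the outside in.

\begin{theorem}
\label{t-sev}
The distance $d_\sev(C,G)$ is as in item 3 of Theorem~\ref{t-main}. The diameter is $N+1$. If $C(\omega)\neq G(\omega)$, every sequence from $C$ to $G$ passes through $[\neg G(\omega),G(\omega)]$.
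\end{theorem}

\begin{proof}
Let $U$, $P$, $Q$ and $h$ be as in that item. The set $U$ is a sphere of both orders, and $P\neq Q$.

If $h=1$, then $G(0)=U$ is not uniform and one revision does not suffice. The revisions $G(1),G(0)$ produce $G$. From now on $h\geq2$, so that $T=U\setminus Q$ is a sphere of $G$.

\emph{Upper bound.} All revisions used are subsets of $U$ and leave the classes outside $U$ unchanged. Once $T$ lies in the last class within $U$, the $h-1$ revisions $T=G(0..h-2),\ldots,G(0)$ produce $G$. This condition holds initially if $P\cup Q=U$. Otherwise, if $P\cap Q\neq\emptyset$, it holds after a revision by $P\cap Q$. If $P\cap Q=\emptyset$, it holds after the revisions $P,Q$.

\emph{Lower bound.} At some point $T$ is not a sphere. Indeed, if it is a sphere of $C$, it is properly contained in the sphere $U\setminus P$. The latter is not a sphere of $G$, and the revision that drops it also drops $T$.

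Let $\tau$ be the last step before which $T$ is not a sphere. This step makes $T$ the first class. The later steps keep $T$, so they do not change the classes outside it. The order after step $\tau$ is therefore $[T,Q,G(h),\ldots,G(\omega)]$. For $U=W$ this is the last claim of the theorem. The $h-2$ spheres of $G$ inside $T$ are still missing, and each needs a step. The sequence thus has length at least $\tau+h-2$.

In the order $D$ before step $\tau$, the smallest sphere containing $T$ is $U$, and $T$ lies in the last class of $D|U$. If $\tau=1$, this says $T\subseteq P$, that is, $P\cup Q=U$. Suppose that $T\not\subseteq P$ and $\tau=2$. The minimal models $M$ of the first revision lie in $U$, which is not dropped. If they were outside $P$, the last class of $D|U$ would still be $P$. Hence $M\subseteq P\neq U$, and that class is $U\setminus M$. It contains $T$, so $M\subseteq P\cap Q$. This proves the three cases.

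The distance is at most $N+1$. Equality holds for two linear orders with different last models.
\end{proof}

\section{Moderate severe revision}

A moderate severe revision merges some initial classes and then acts lexicographically~\cite{mixed}. Labels describe its sequences too.

The \emph{level} $\lambda(u)$ of a positive integer $u$ is the $s$ such that $u\equiv2^{s-1}\pmod{2^s}$. For a label, it is the first step whose revision excludes the model. A sequence is \emph{consistent} if some model has label zero. Its \emph{threshold} $\theta_s$ is the least rank in $A_1\cap\cdots\cap A_s$. Thresholds are nondecreasing.

\begin{lemma}
\label{l-consistent}
A consistent sequence sorts the models by label. It sorts those of label zero by rank, and those of label $u>0$ by the maximum of their rank and $\theta_{\lambda(u)}$. In particular, the models of each label form a block.
\end{lemma}

\begin{proof}
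Assume the claim for the first $s-1$ revisions. The minimal models of $A_s$ then have label zero and rank $\theta_s$. Step $s$ merges the models outside $A_s$ that have label zero and rank at most $\theta_s$; their new label has level $s$. For the rest, the step is lexicographic. It does not change the level of a positive label.
\end{proof}

\begin{lemma}
\label{l-blocks}
Let $D_s$ be the order after the first $s$ of the revisions $A_1,\ldots,A_t$.
\begin{enumerate}
\item[(a)] $r(C,D_{s+1})\leq2r(C,D_s)$, and hence $r(C,D_s)\leq2^s$.
\item[(b)] If the longest consistent prefix has length $s<t$, then $r(C,D_t)\leq2^t-2^{t-s-1}$.
\item[(c)] For every $s\leq t$, the order $D_t$ is a restriction of $D_s$ followed by at most $2^t-2^s$ blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonempty restriction of a block is a block. Merging initial classes does not increase the number of maximal blocks. Indeed, if these classes lie in the first block, it remains a block. Otherwise the merged class replaces the first block, and the others only lose classes.

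The order $D_{s+1}$ is $D_s|A_{s+1}$ followed by $D_s|\neg A_{s+1}$ with some initial classes merged. Each part has at most $r(C,D_s)$ blocks. This proves (a), and (c) follows by induction on $t$. In (b), the revision $A_{s+1}$ misses label zero. By Lemma~\ref{l-consistent} the first part then has at most $2^s-1$ blocks. Thus $r(C,D_{s+1})\leq2^{s+1}-1$, and (a) applies to the remaining steps.
\end{proof}

The first upper bound erases the initial order and then writes the target in binary.

\begin{lemma}
\label{l-binary}
If $C(\omega)$ is not a proper subset of $G(0)$, then $d_\msev(C,G)\leq1+\lceil\log k\rceil$. Otherwise $d_\msev(C,G)\leq2+\lceil\log(\lceil k/2\rceil+1)\rceil$. In both cases the distance is at most $2+\lceil\log k\rceil$.
\end{lemma}

\begin{proof}
In the first case, let $G(i)$ be the last class that meets $C(\omega)$, and let $X=G(i)\cap C(\omega)$. Revising by $X$ gives $[X,\neg X]$. Label each class of $G$ by its index and apply Lemma~\ref{l-consistent}, with ranks taken in $[X,\neg X]$. Only $G(i)$ can contain two ranks, and if it does then $i>0$. In that event $A_{\lambda(i)}$ misses $X$, so $\theta_{\lambda(i)}=1$ and the two ranks are merged. The result is $G$.

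In the second case, let $j=\lceil k/2\rceil$ and
\[
G'=[G(j),\ G(0),\ G(1)\cup G(j+1),\ \ldots,\ G(j-1)\cup G(2j-1)].
\]
This order has $j+1\leq k$ classes and falls under the first case. Revising it by $G(0..j-1)$ gives $G$.
\end{proof}

\begin{theorem}
If $r=r(C,G)$, then $\lceil\log r\rceil\leq d_\msev(C,G)\leq\lceil\log r\rceil+4$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{l-blocks}(a). Let $F$ be the union of the first classes of the maximal blocks. If $F=W$, then $r=k$ and Lemma~\ref{l-binary} applies. Otherwise let $X=\min(\neg F)$ in $C$, and let $R=\neg(F\cup X)$. Note that $C(0)\subseteq F\cup X$. The revisions $F\cup X,\ F,\ X,\ F$ produce in turn
\[
[C|(F\cup X),\,C|R],\quad[C|F,\,X,\,C|R],\quad[X,\,F,\,C|R],\quad[F,\,X,\,C|R].
\]
The last order is $[F,C|\neg F]$, which agrees with $G$ on each maximal block. Label these blocks $0,\ldots,r-1$. With ranks taken in the last order, all thresholds are zero because $G(0)\subseteq F$. By Lemma~\ref{l-consistent}, $\lceil\log r\rceil$ further revisions produce $G$.
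\end{proof}

\begin{theorem}
The diameter of moderate severe revision is $n+1$ for $n\geq4$. It is $n+1$ or $n+2$ for $n=2,3$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $C$ be the linear order $I_1,\ldots,I_N$, and let
\[
G=[\{I_N,I_{N-1}\},\{I_{N-2}\},\ldots,\{I_1\}].
\]
Then $r(C,G)=N-1$. By Lemma~\ref{l-blocks}, a sequence of at most $n$ revisions producing $G$ has length $n$, and its first $n-1$ revisions are consistent. Since $G(0)=\min(A_n)$, these $n-1$ revisions tie $I_N$ with $I_{N-1}$. By Lemma~\ref{l-consistent}, the two models share a label $u>0$, and $\theta_{\lambda(u)}$ is the rank of $I_N$. No other model has that rank, so $I_N\in A_{\lambda(u)}$. This contradicts the definition of its level.

\emph{Upper bound.} Lemma~\ref{l-binary} always gives $n+2$. It gives $n+1$ unless $C(\omega)\subsetneq G(0)$ and $k=N-1$. In that case $G(0)$ has two models and the other classes are singletons. Assume $N\geq16$. Let $L$ be the set of the integers $u$ with $5<u<N$ that are not multiples of $4$, so that $|L|=3N/4-4$. Give $G(0)$ the label $4$. Give the other classes, in order, the smallest $N-2$ numbers in
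\[
L\cup\{N+1\}\cup\{N+u\mid u\in L\}.
\]
There are $3N/2-7\geq N-2$ such numbers. Since $|L|<N-2$, some model $Z$ has label $N+1$. These labels define $n+1$ revisions, each containing $G(0)$ or $Z$.

The first two revisions are consistent and sort the models by label modulo $4$. The models with residue zero are those of $G(0)$. The third revision excludes them and contains $Z$, of residue one. It merges them with each other, and possibly with models whose label is $5$ modulo $8$. From now on regard the label of $G(0)$ as $5$. The order is then sorted by label modulo $8$.

Each revision from the fourth to the $n$-th contains $Z$, which has the least residue. It only merges models of that residue. After step $n$ the order is thus sorted by label modulo $N$, and it begins with $\{Z\},G(0)$. The last revision has minimal models $G(0)$, and the only model before them is $Z$. It merges nothing and produces $G$.
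\end{proof}

The exact distance is found by guessing one minimal model of each revision.

\begin{theorem}
The distance $d_\msev(C,G)$ can be computed in time $N^{O(\log N)}$.
\end{theorem}

\begin{proof}
Let $\rho_0$ be the rank, let $\mu_s$ be the minimum of $\rho_{s-1}$ on $A_s$, and define
\[
\rho_s(I)=\begin{cases}
\rho_{s-1}(I)&\text{if }I\in A_s,\\
m2^{s-1}+\max(\rho_{s-1}(I),\mu_s)&\text{otherwise.}
\end{cases}
\]
By induction, $0\leq\rho_s<m2^s$ and $\rho_s$ induces the order after $s$ steps.

For each $t\leq n+2$, try all choices of models $J_1,\ldots,J_t$ and of labels for them that place $J_s$ in $A_s$. There are at most $(N2^t)^t$ choices. Each determines the numbers $\mu_s=\rho_{s-1}(J_s)$ recursively. Given these, a model and a label determine its values $\rho_0,\ldots,\rho_t$. Call the label admissible for the model if $\rho_{s-1}\geq\mu_s$ whenever the label places the model in $A_s$. For the models $J_s$, only the chosen label may be admissible.

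The assignments of admissible labels are exactly the sequences that extend the choice and have $J_s\in\min(A_s)$ for all $s$. Different models are labelled independently. For each class of $G$, compute the values of $\rho_t$ that all its models can attain. The order $G$ is obtained if and only if strictly increasing values can be selected from these sets. Always selecting the least possible value decides this in polynomial time.
\end{proof}

The exponential time hypothesis states that, for some $\varepsilon>0$, satisfiability of 3CNF formulae with $v$ variables cannot be decided in time $O(2^{\varepsilon v})$. It implies that 3-colorability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$~\cite{ipz}. The lower bound goes through a clique problem, whose vertices are selected by the thresholds.

\begin{lemma}
\label{l-clique}
Let a graph have parts $V_1,\ldots,V_q$, with $q\geq2$, and $e>\binom q2$ edges, all joining different parts. In time polynomial in $2^q$ and the size of the graph, one can construct $C$, $G$ and $t$ such that $d_\msev(C,G)\leq t$ if and only if the graph has a clique with one vertex in each part.
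\end{lemma}

\begin{proof}
\emph{Construction.} Let
\[
H=q+6,\qquad P=2^H,\qquad L=P/16=2^{q+2},\qquad\sigma=\left(e-\tbinom q2\right)P.
\]
Let $t$ be least such that $2^t\geq2\sigma((e+\sigma+1)P+\sigma)$. Choose integers $z_1<\cdots<z_H$ and name the vertices of $V_i$ by distinct integers strictly between $z_i$ and $z_{i+1}$. Let $z=z_H+1$.

The order $G$ is described by listing its classes with the ranks of their models, and $C$ compares the models by these ranks. Ranks may skip values, which does not affect the lemmas above. The order $G$ is a sequence of \emph{units}, each made of new models.
\begin{itemize}
\item A \emph{blank} unit is a class with one model of rank $z$.
\item A unit of \emph{type} $a\leq z_H$ is a class with two models of ranks $a$ and $a+1$, followed by a class with one model of rank $z+1$.
\end{itemize}
A \emph{plain period} has $P$ units. The unit in position $0$ is blank, and the unit in position $p=1,\ldots,P-1$ has type $z_{\lambda(p)}$. The \emph{test} of an edge $\{a,b\}$, with $a\in V_i$, $b\in V_j$ and $i<j$, is a plain period with four types replaced:
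\[
\begin{array}{l|cccc}
\text{position}&2^{i-1}&2^i&3\cdot2^{j-1}&3\cdot2^j\\
\text{level of the position}&i&i+1&j&j+1\\
\text{new type}&a-1&a&b-1&b
\end{array}
\]
These positions are distinct and less than $L$. The order $G$ consists of the $e$ tests followed by plain periods, for a total of $2^t-\sigma$ units. Models of rank $z$ are added to $G(0)$ until the number of models is a power of two. The units are exactly the maximal blocks, so $r(C,G)=2^t-\sigma$.

For given thresholds, let $f(a)$ be the least $i\geq1$ with $a<\theta_i$. This function is nondecreasing.

\emph{From a clique to a sequence.} The intended thresholds are as follows: $\theta_i$ is the vertex of the clique in $V_i$ for $i\leq q$, it is $z_{i+1}$ for $q<i<H$, and it is $z$ for $i\geq H$. Then $f(z_i)=i$, and $f$ is at most $q+1$ on the new types. The units receive increasing labels, starting from zero, so that each unit of type $a$ has a label of level $f(a)$.

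A plain period, or the test of an edge of the clique, takes the next $P$ labels in order. This meets the requirement. Every other test takes its labels among the next $2P$, at the following offsets. Cut the positions $0,\ldots,L-1$ into nine consecutive pieces, some possibly empty, numbered $0,\ldots,8$. The odd pieces are the four replaced positions. Position $p$ in an even piece $h$ has offset $hL+p$. The unit of type $a$ in an odd piece $h$ has offset $hL+2^{f(a)-1}$. A position $p\geq L$ has offset $P+p$. Since $9L<P$, the offsets increase, and they have the required levels. These tests use $\sigma$ additional labels in total, so all labels are less than $2^t$.

The sequence defined by the labels is consistent, and its thresholds are the intended ones. Indeed, a unit of type $a$ lies in $A_1\cap\cdots\cap A_s$ exactly when $f(a)>s$, that is, when $a\geq\theta_s$. All ranks in this intersection are thus at least $\theta_s$. For $s<H$, equality is attained by a unit of type $\theta_s$, found in a test if $s\leq q$ and in a plain period otherwise. For $s\geq H$, it is attained by $G(0)$.

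By Lemma~\ref{l-consistent}, the units end up in their order. In a unit of type $a$, the first two models are tied and precede the third, because $a+1\leq\theta_{f(a)}<z+1$. The result is $G$.

\emph{From a sequence to a clique.} Pad the sequence with revisions by $W$, which change nothing, so that its length is $t$. Let $s$ be the length of its longest consistent prefix. Labels and thresholds refer to this prefix. Lemma~\ref{l-blocks}(b) gives $2^{t-s}\leq2\sigma$, which also holds if $s=t$. Hence $2^s-\sigma\geq(e+\sigma+1)P$.

By Lemma~\ref{l-blocks}(c), the first $2^s-\sigma$ units form a restriction of the order after $s$ steps. Only these units are considered below. They include all tests and $\sigma+1$ plain periods. Number them from zero, and let the label of a unit be that of its first class. These labels strictly increase, since the models of one label form a block. They are less than $2^s$. The label of unit $x$ is therefore $x+\delta(x)$, where the \emph{delay} $\delta$ is nondecreasing and lies between $0$ and $\sigma$.

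Let a unit of type $a$ have label $u$. Its first two models are tied, so $u>0$ and $a<\theta_{\lambda(u)}$ by Lemma~\ref{l-consistent}. They belong to the first $\lambda(u)-1$ revisions, so $\theta_i\leq a$ for $i<\lambda(u)$. Thus $\lambda(u)=f(a)$.

The delay is constant on one of the $\sigma+1$ plain periods. Its typed units have $P-1$ consecutive labels, one of which is a multiple of $P/2$. Since $z_H$ is the largest type, $f(z_H)\geq H$. The units in position $P/2$ of the tests all have type $z_H$. Their labels are thus multiples of $P/2$ and congruent to each other modulo $P$. The same holds for their delays $\Delta_1\leq\cdots\leq\Delta_e$.

Set $\Delta_0=0$, and say that test $g$ \emph{fails} if $\Delta_g>\Delta_{g-1}$. Each such increase is at least $P$, except possibly for $g=1$. If $F$ tests fail, then $(F-1)P<\Delta_e\leq\sigma$, so $F\leq e-\binom q2$.

At least $\binom q2$ tests do not fail. In such a test $g$, the replaced units have delay $\Delta_g$, a multiple of $L$. Their labels therefore have the levels of their positions. For the endpoint $a\in V_i$, this gives $f(a-1)=i$ and $f(a)=i+1$, which means $\theta_i=a$. Likewise $\theta_j=b$. At least $\binom q2$ edges thus have the form $\{\theta_i,\theta_j\}$ with $\theta_i\in V_i$ and $\theta_j\in V_j$. Each pair of parts has at most one such edge, so $\theta_1,\ldots,\theta_q$ form a clique.
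\end{proof}

\begin{theorem}
Unless the exponential time hypothesis fails, $d_\msev(C,G)$ cannot be computed in time $N^{o(\log N)}$.
\end{theorem}

\begin{proof}
The standard grouping argument applies~\cite[Chapter 14]{cygan}. Divide the $v$ vertices of a graph into $q=\lceil\sqrt v\rceil$ groups of at most $q$ vertices. Let $V_i$ be the set of proper 3-colorings of group $i$. Join two colorings of different groups if their union is proper. Cliques with one vertex in each part correspond to 3-colorings of the graph. If there are at most $\binom q2$ edges, the existence of a clique is checked directly. Otherwise Lemma~\ref{l-clique} produces, in time $2^{O(q)}$, an instance with $N=2^{O(q)}$ models. Time $N^{o(\log N)}$ would then be $2^{o(v)}$.
\end{proof}

\section{Deep severe revision}

A deep severe revision pushes a set of models back into a new class. To keep track of it, represent the current order by a function $\rho$ from models to real \emph{positions}, initially the rank. A \emph{move} assigns a currently unoccupied position $z$ to all models of a nonempty set $X$. It requires a \emph{pivot}, a model $J\notin X$ with
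\[
\max\rho(X)\leq\rho(J)<z.
\]

\begin{lemma}
\label{l-moves}
Every move is a deep severe revision. Every deep severe revision that changes the order is a move, whose position can be chosen non-integer and different from all those used before.
\end{lemma}

\begin{proof}
Given a move, let $A$ be the set of models outside $X$ with position less than $z$. Because of the pivot, the classes up to the last one meeting $A$ have union $A\cup X$. The revision by $A$ places $X$ right after $A$, as the move does.

Given a revision $A$, let $J$ be a last model of $A$, and let $X$ be the set of models outside $A$ with position at most $\rho(J)$. If $X$ is empty, nothing changes. Otherwise the revision moves $X$ to any position slightly greater than $\rho(J)$.
\end{proof}

Every class that is not a record needs its own move. The first class of a locked gap also lacks a pivot. Providing one costs another move, which two neighboring gaps can share.

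\begin{theorem}
Let $a$ be the number of classes of $G$ that are not records. Let $b$ be the sum of $\lceil g/2\rceil$ over the clusters, where $g$ is the number of gaps of the cluster. Then $d_\dsev(C,G)=a+b$. The diameter is $N$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Represent a shortest sequence by moves to distinct non-integer positions. A class of $G$ is \emph{kept} if its final position is an integer, so that its models never moved. Positions never decrease, so a kept class is a record. A move is \emph{wasted} if its position is unoccupied at the end. The number of moves is $a$, plus the number of records that are not kept, plus the number of wasted moves.

Consider a locked gap of ceiling $q$ whose adjacent records, if any, are all kept. Its first class $Y$ contains $C(q-1)$. It reaches its final position $z$ by a single move of a superset of $Y$. At that time, the pivot has a position $z'$ with $q-1\leq z'<z$. Every model in position $q-1$ belongs to $Y$, so $z'>q-1$. If a record follows the gap, then $z'<z<q$. If none does, then $z'>m-1$. Either way $z'$ is not an initial position, so it is the position of a move.

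That move is wasted. The final positions less than $z$ belong to the classes before $Y$. They are at most the rank of the kept record preceding the gap, which is at most $q-1$. Different gaps have different ceilings, and so yield different wasted moves.

Each locked gap thus has a wasted move of its own or is adjacent to a record that is not kept. A record is adjacent to at most two locked gaps, and these are in the same cluster. At least $b$ moves are needed besides the first $a$.

\emph{Upper bound.} First suppose that there is no record and the only gap is locked. Move $G(\omega)$ to position $m$, with a pivot in $C(\omega)\subseteq G(0)$. Then move $G(0),\ldots,G(\omega)$ to increasing positions, each with a pivot in the class moved before it. These are $k+1=a+b$ moves.

In all other cases, choose at most $b$ records, each adjacent to a locked gap, so that every locked gap is adjacent to a chosen one. This is possible by pairing consecutive gaps in each cluster. Keep the other records. The classes that are not kept form maximal sequences of consecutive classes, called \emph{stretches}. Process them from first to last.

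For a stretch, let $q$ be the rank of the next kept record, or $m$ if there is none. All its models have rank less than $q$. Its first class $Y$ does not contain $C(q-1)$, for one of three reasons.
\begin{itemize}
\item The stretch has no chosen record. It is then a gap that is not locked.
\item The stretch has a chosen record after $Y$. The ranks in $Y$ are then less than $q-1$.
\item Its only chosen record is $Y$. The rest is then a locked gap of ceiling $q$, and $C(q-1)$ lies in that gap.
\end{itemize}
A model of $C(q-1)\setminus Y$ has not moved yet, since the models of the earlier stretches have smaller rank than an earlier kept record. Using it as a pivot, move $Y$ to a position between $q-1$ and $q$. Move the other classes of the stretch to increasing positions in the same interval, each with a pivot in the previous class. The result is $G$, after one move for each class that is not kept.

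\emph{Diameter.} The first class of a locked gap has at least two models. Otherwise it would equal $C(q-1)$ and be a record. Hence $a+b\leq N$. Equality holds if $C$ is linear, $G(0)$ consists of its first and last models, and all other classes of $G$ are singletons.
\end{proof}

\section{Plain severe revision}
\label{a-psev}

Plain severe revision never increases the number of classes of a non-flat order, and it turns the flat order into at most two classes. For $0\leq h\leq m-3$ and nonempty $M\subseteq C(0..h)$, let
\[
\langle M,h\rangle=[M,\ C(0..h+1)\setminus M,\ C(h+2),\ldots,C(\omega)].
\]

\begin{theorem}
\label{t-psev}
Let $F=G(0)$. In each list, the first condition that holds determines $d_\psev(C,G)$.

If $k=2$, the distance is
\begin{itemize}
\item $1$ if $C$ is flat or $F$ lies in one of its last two classes;
\item $2$ if some model of these two classes is outside $F$;
\item $3$ otherwise.
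\end{itemize}
If $k>2$, the distance is infinite unless $G=\langle F,h\rangle$ for some $h$. In that case, with $R=C(0..h-1)\setminus F$, it is
\begin{itemize}
\item $1$ if $F\subseteq C(h)$;
\item $\infty$ if $R$ is empty;
\item $2$ if $R$ meets $C(h-1)$;
\item $3$ if $R\cup C(h-2)$ has at least two models;
\item $4$ if $C(0..h-3)$ has at least two models;
\item $\infty$ otherwise.
\end{itemize}
The diameter is $4$ for $n\geq3$.
\end{theorem}

\begin{proof}
Let $k=2$. The flat case is immediate. Otherwise let $Y$ be the union of the last two classes of $C$. A revision produces two classes exactly when its minimal models lie in $Y$, which settles distance one. If $I\in Y\setminus F$, the revisions $\{I\},F$ produce $G$. If $Y\subseteq F$, the revisions $\{I\},\{J\},F$ do, for any $I\in Y$ and $J\notin F$. Two do not suffice in this case, because the first would have to place $Y$ in one class. But after it either $\min(A)$ or $C(\omega)$ is a class properly contained in $Y$.

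Let $k>2$. All orders of a successful sequence have at least three classes, and $C=\langle C(0),0\rangle$. A revision of $\langle M,i\rangle$ with minimal models $M'$ that leaves at least three classes produces
\begin{itemize}
\item $\langle M',i\rangle$ if $M'\subseteq M$;
\item $\langle M',i+1\rangle$ if $M'\subseteq C(0..i+1)\setminus M$;
\item $\langle M',j\rangle$ if $M'\subseteq C(j)$ with $j\geq i+2$.
\end{itemize}
Hence $G$ has the stated form. A step of the first kind can be absorbed by the previous step. A step of the third kind can be applied directly to $C$. In a shortest sequence, all steps after the first are therefore of the second kind. The distance is the least $t$ for which there are nonempty sets
\[
M_1\subseteq C(h-t+1),\qquad M_s\subseteq C(0..h-t+s)\setminus M_{s-1}\quad(1<s\leq t),\qquad M_t=F.
\]

The case $t=1$ is $F\subseteq C(h)$. Every longer sequence has $M_{t-1}\subseteq R$, so assume $R\neq\emptyset$. Length two is possible exactly when $R$ meets $C(h-1)$. If it does not, then $h\geq2$. Length three is then possible exactly when distinct models can be taken from $C(h-2)$ and from $R$.

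In the remaining case $R=C(h-2)$ is a singleton, so $M_{t-1}=C(h-2)$ and $t\geq4$. The sets $M_{t-2}$ and $M_{t-3}$ are disjoint nonempty subsets of $C(0..h-3)$, which must have two models. If it does, take $I\in C(h-3)$ and a different $J\in C(0..h-3)$. The revisions $\{I\},\{J\},R,F$ produce $G$.

For $n\geq3$, distance four is attained when $C$ is linear, $h=4$ and $F=C(0..4)\setminus C(2)$.
\end{proof}

\end{document}
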